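\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\TV}{d_{\rm TV}}

\title{Privacy without tipping:\\ output masks for multistable multiagent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An output mask hides the initial state of an agent by distorting the signal that it transmits. In a network with several attractors, the distortion may also change the attractor that is reached. This paper determines when that can be avoided. We consider strongly connected $C^1$ networks of scalar agents, with at least one exponentially stable equilibrium, observed by passive coalitions. A mask is a memoryless function of time and of the agent's state, with parameters chosen from the agent's own initial state and private randomness. Under two conditions on the graph and the coalitions, we construct monotone masks, switched off in finite time, that preserve the limit set of every initial condition for every value of the parameters. On any prescribed compact subset of the basins of the exponentially stable equilibria, and up to an arbitrarily small error in total variation, they disclose only the equilibrium reached and certain linear functionals that every correct mask discloses. If the basins meet in a nondegenerate way, the two conditions and a rank condition are together necessary and sufficient for a coalition to learn nothing beyond the equilibrium and its own states. Behind this is a universality theorem: under the same two conditions, monotone masks can privately implement any continuous map of the initial state, to any accuracy on compact sets. The results concern feasibility, and the masks are not efficient.
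\end{abstract}

\section{Introduction}

Agents that run a distributed dynamical system must transmit signals, and these signals can betray their initial states. Most remedies in the control literature are designed for average consensus. They add noise \cite{Nozari}, add perturbations that cancel over time \cite{MoMurray,RezazadehKia}, encrypt the messages \cite{Ruan}, or split them into shares \cite{Zhang}. For additive perturbations, Mo and Murray \cite{MoMurray} and Rezazadeh and Kia \cite{RezazadehKia} identified which agents remain protected. Less is known about nonlinear tasks. Yu et al.\ \cite{Yu} recently obtained leakage bounds and algorithms for maxima, medians and related statistics, against an eavesdropper who hears every link.

Altafini \cite{Altafini} proposed a framework for general nonlinear dynamics $\dot x=f(x)$. The vector field is left untouched. Each agent transmits a masked state $y_i=h_i(t,x_i,\pi_i)$, with secret parameters $\pi_i$, and the network evolves as $\dot x=f(y)$. That paper treats globally exponentially stable systems, consensus and pinned synchronization, assuming that no agent's neighborhood covers that of another. It singles out networks with several exponentially stable equilibria as a harder open case, because a transient mask can tip the state into the wrong basin.

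This is the case of collective decision making \cite{Fontan}, in which the attractor is the outcome and the initial states are the votes. The arguments available for consensus do not apply to it. No global attractor erases the perturbation, and in general no linear conservation law carries the answer through it. Independently chosen perturbations have to be large enough to hide the state, and yet respect a curved basin boundary that no agent can locate relative to the current state.

The aim of this paper is to settle the feasibility of this problem for passive observers, with parameters $\pi_i$ that may depend on the agent's own initial state, as they do in \cite[Prop.~1]{Altafini}. Two conditions appear. The network must remain connected through the signals that a coalition does not hear, and no two coalitions may cover all agents. Under these conditions we prove the following.
\begin{itemize}
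\item Memoryless monotone masks can move the state from $x_o$ to an arbitrarily small neighborhood of $F(x_o)$, for any continuous $F$ and all $x_o$ in a given compact set. Up to a small statistical error, a coalition learns only $F(x_o)$ and $x_o$ modulo an explicit subspace (Theorem~\ref{thm:univ}).
\item A multistable network can be masked so that no initial condition ever changes its limit set, with this privacy guarantee on any given compact subset of the basins (Theorem~\ref{thm:tip}). The linear information that is disclosed cannot be reduced (Proposition~\ref{prop:leak}).
\end{itemize}
For networks whose basins meet nondegenerately, we then show that the two conditions and a rank condition characterize full privacy (Theorem~\ref{thm:iff}). The non-covering assumption of \cite{Altafini} is necessary but no longer sufficient. In the standard sigmoidal decision model on an undirected graph without cycles of length three or four, privacy against single agents is possible exactly when the graph is 2-connected (Corollary~\ref{cor:tanh}). In that model, no mask that preserves all limit sets is private on an entire basin, so the compact set cannot be removed (Proposition~\ref{prop:compact}).

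Several ingredients come from cryptography. We use the theorem of Hirt and Maurer \cite{HirtMaurer}, which extends \cite{BGW}, on secure computation over private channels. Private channels are obtained from local broadcasts by Chaum's parity device \cite{Chaum}; connectivity conditions for privacy from partial broadcast go back to Franklin and Yung \cite{FranklinYung}. Our necessity proofs adapt the rectangle arguments of \cite{ChorKushilevitz,Kushilevitz}. These tools presuppose parties that store and process messages. A mask has no memory and no access to the incoming signals. It sees one real number, on which it must act monotonically, and this number is disturbed by every transmission of the agent and its neighbors. The main new step is to show that such masks can nevertheless execute any finite broadcast protocol, with exact cancellation of all side effects in the nonlinear vector field. It combines the idea of computing and then uncomputing \cite{Bennett,BenOrCleve} with a separation of amplitudes and a randomized monotone decomposition of each message.

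Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:form} formulates the problem. Section~\ref{sec:univ} contains the universality theorem and Section~\ref{sec:multi} the results on multistable networks. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\V=\{1,\dots,n\}$, $n\ge2$. We write $e_i$ for the unit vectors, $v_I$ for the components of $v$ in $I\subset\V$, and $\mathbf 1[\cdot]$ for an indicator. The total variation distance $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ is also applied to random variables, through their laws. It does not increase when the same function, possibly randomized, is applied to both arguments. Signals are regarded as elements of $L^1_{\rm loc}$. The \emph{limit set} of a trajectory is the set of its accumulation points as $t\to\infty$.

A \emph{coalition} is a nonempty proper subset of $\V$. We use the following result \cite{HirtMaurer}; a short proof is in \cite{Maurer}.

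\medskip\noindent\textbf{Secure computation theorem.}
\emph{Let $\Co$ be a family of coalitions, no two of which cover $\V$. Let each party hold an input from a finite set, and let each party's output be a prescribed function of all inputs. There is a finite protocol over private pairwise channels, with a fixed communication pattern and finitely many private fair bits, that always produces the correct outputs and has the following property. For each $C\in\Co$, the joint law of the random bits of $C$ and the messages received by $C$ depends on the inputs only through the inputs and outputs of $C$.}

\section{Problem formulation}\label{sec:form}

Consider
\begin{equation}\label{eq:model}
\dot x=f(x),\qquad x(0)=x_o\in\R^n .
\end{equation}
The in-neighborhood $\Nb_i$ is the set of $k\ne i$ such that $f_i$ actually depends on $x_k$. The graph of the network has an edge $k\to i$ for each $k\in\Nb_i$. The following assumption holds throughout.

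\begin{assumption}\label{ass:standing}
The field $f$ is $C^1$, the solutions of \eqref{eq:model} exist for all $t\ge0$, the graph is strongly connected, and there is at least one exponentially stable equilibrium $x^*$.
\end{assumption}

In particular $Df(x^*)$ is Hurwitz, hence invertible. By a \emph{basin} we mean the basin of attraction of an exponentially stable equilibrium. Let $\Ba$ be the union of all basins, and let $x^\infty(x_o)$ be the limit of \eqref{eq:model} for $x_o\in\Ba$. The set $\Ba$ is open and $x^\infty$ is locally constant. Other attractors may be present.

\subsection{Output masks}

As in \cite{Altafini}, the masked system is
\begin{equation}\label{eq:masked}
\dot x=f(y),\qquad y_i=h_i(t,x_i,\pi_i),\qquad x(0)=x_o .
\end{equation}

\begin{definition}
A \emph{mask} consists of Borel functions $h_i$ and independent random \emph{keys} $\omega_i$ in standard Borel spaces, with $\pi_i=(x_{o,i},\omega_i)$. For each $\pi_i$, the function $h_i$ is locally bounded, and locally Lipschitz in $x_i$ uniformly on bounded time intervals. The mask
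\begin{itemize}
\item has \emph{horizon} $T$ if $h_i(t,x_i,\pi_i)=x_i$ for all $t\ge T$;
\item is \emph{monotone} if each $h_i$ is nondecreasing in $x_i$;
\item is \emph{regular} if each $h_i$ is $C^1$ in $(t,x_i)$ and $\partial h_i/\partial x_i>0$ everywhere;
\item is \emph{correct} on $K\subset\Ba$ if $x(t)\to x^\infty(x_o)$ for all $x_o\in K$ and all values of the keys.
\end{itemize}
\end{definition}

The agents share a clock, but no secrets and no private channels. The field $f$, the functions $h_i$ and the laws of the keys are public.

\begin{remark}
A regular mask with a finite horizon has the locality, strict monotonicity and asymptotic vanishing required in \cite{Altafini} (properties P1, P4 and the limit in P5). We do not ask that $|h_i-x_i|$ decrease in $t$. Properties P2 and P3 of \cite{Altafini}, which express privacy through an initial offset, are replaced by the statistical requirement below.
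\end{remark}

\subsection{What a coalition observes}

A coalition $C$ follows the dynamics and hears the agents in $S_C=C\cup\bigcup_{j\in C}\Nb_j$. Its \emph{view} is $(\pi_C,\,y_{S_C}(t),\,t\ge0)$, which also determines $x_C(t)$. The law of the view is denoted by $P^C_{x_o}$. Define
\[
\mathcal W_k=\operatorname{span}\{f(y)-f(y'):\ y-y'\in\R e_k\},\qquad
\Hi_C=\sum_{k\notin S_C}\mathcal W_k .
\]
Thus $\Hi_C$ is spanned by the displacements that the unheard agents can cause. Its vectors vanish on $C$. If $\Pi$ is the orthogonal projection onto $\Hi_C$, then $(I-\Pi)f(y)$ depends only on $y_{S_C}$. Hence the integral in
\begin{equation}\label{eq:integral}
(I-\Pi)x(t)=(I-\Pi)x_o+\int_0^t(I-\Pi)f(y(s))\,ds
\end{equation}
is known to $C$. This gives a nonlinear version of the disclosure found for consensus in \cite{MoMurray,RezazadehKia}.

\begin{proposition}\label{prop:leak}
Let $x_o,x_o'$ lie in the same basin, with $x_o-x_o'\notin\Hi_C$. Every mask that is correct on $\{x_o,x_o'\}$ has $\TV(P^C_{x_o},P^C_{x_o'})=1$.
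\end{proposition}

\subsection{Privately maskable systems}

Fix a family $\Co$ of coalitions. The setting of \cite{Altafini} is the family of single agents.

\begin{definition}\label{def:maskable}
The system \eqref{eq:model} is \emph{privately maskable} against $\Co$ if, for every compact $K\subset\Ba$ and every $\delta>0$, there is a mask that is correct on $K$ and satisfies
\[
\TV(P^C_{x_o},P^C_{x_o'})\le\delta
\]
for all $C\in\Co$ and all $x_o,x_o'\in K$ that lie in the same basin and agree on $C$.
\end{definition}

The inequality is $(0,\delta)$-differential privacy, with any two such initial conditions treated as adjacent. It bounds every test based on the whole infinite observation.

Let $\mathcal G_C$ be the undirected graph on $\V\setminus C$ that joins $k$ and $i$ whenever $k\in\Nb_i$ and $k\notin S_C$. Its edges are the links whose signal $C$ does not hear. The relevant conditions are:
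\begin{enumerate}
\item[C1:] $\Hi_C=\{v\in\R^n: v_C=0\}$ for every $C\in\Co$;
\item[C2:] $\mathcal G_C$ is connected for every $C\in\Co$;
\item[C3:] $C\cup C'\ne\V$ for all $C,C'\in\Co$.
\end{enumerate}
For single agents, C3 says that $n\ge3$. Condition C1 then implies the non-covering assumption of \cite{Altafini}, namely $\Nb_i\cup\{i\}\not\subset\Nb_j\cup\{j\}$ for $i\ne j$. Indeed, if this inclusion holds, all vectors of $\Hi_{\{j\}}$ vanish at $i$.

\section{Universality of monotone masks}\label{sec:univ}

\begin{theorem}\label{thm:univ}
Assume C2 and C3. Let $U\subset\R^n$ be open, $F:U\to\R^n$ continuous, $K\subset U$ compact, and $\varepsilon,\delta>0$. There is a monotone mask with a finite horizon $T$ such that:
\begin{enumerate}
\item[(a)] for every $x_o\in\R^n$ and all keys, either $x(T)=x_o$, or $x_o\in U$ and $\|x(T)-F(x_o)\|\le\varepsilon$; the second alternative holds whenever $x_o\in K$;
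\item[(b)] $\TV(P^C_{x_o},P^C_{x_o'})\le\delta$ for all $C\in\Co$ and all $x_o,x_o'\in K$ with $F(x_o)=F(x_o')$ and $x_o-x_o'\in\Hi_C$.
\end{enumerate}
There is also a regular mask with a finite horizon that satisfies (b), and satisfies (a) for $x_o\in K$.
\end{theorem}

The first mask is piecewise constant in $t$ and has finitely many parameters. The key of the regular mask also contains a random signal.

The mechanism is as follows. The difference $x_i-x_{o,i}$ serves as a register, to which an in-neighbor can add by changing its own output for a while. To send one bit of a protocol, an agent first has all the bits on which it depends written into its register, recursively. They are written at an amplitude so large that the previous content and the agent's own transmission do not affect the reading. The agent then applies threshold functions, and the writing is undone exactly. The protocol computes a randomized decomposition of $F(x_o)-x_o$ into displacements that individual agents can produce. If $x_o$ is not close to $K$, it returns zero displacements.

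\begin{remark}\label{rem:oblivious}
The dependence of $\pi_i$ on $x_{o,i}$ is needed in Theorem~\ref{thm:univ}. If $f$ is cooperative and the masks are monotone and independent of $x_o$, then $x_o\mapsto x(T)$ preserves the componentwise order for each value of the keys. Such maps cannot approximate a general $F$.
\end{remark}

\section{Dynamical privacy in multistable systems}\label{sec:multi}

The exact alternative $x(T)=x_o$ in Theorem~\ref{thm:univ} rules out tipping everywhere, including on basin boundaries.

\begin{theorem}\label{thm:tip}
Assume C2 and C3. For every compact $K\subset\Ba$ and every $\delta>0$ there is a monotone mask with a finite horizon such that:
\begin{enumerate}
\item[(a)] for every $x_o\in\R^n$ and all keys, the trajectories of \eqref{eq:model} and \eqref{eq:masked} have the same limit set;
\item[(b)] for all $C\in\Co$ and all $x_o,x_o'\in K$ in the same basin,
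\[
\TV(P^C_{x_o},P^C_{x_o'})\le\delta\ \ \text{if } x_o-x_o'\in\Hi_C,\qquad
\TV(P^C_{x_o},P^C_{x_o'})=1\ \ \text{otherwise.}
\]
\end{enumerate}
There is also a regular mask with a finite horizon that is correct on $K$ and satisfies (b).
\end{theorem}

By Proposition~\ref{prop:leak}, the second case in (b) is forced on every mask that is correct on $K$. No assumption is made on the number of attractors or on the regularity of the basin boundaries. If $x_o$ is drawn from a distribution concentrated on $\Ba$, then $K$ can be chosen to have probability at least $1-\delta$.

For the converse we have to exclude degenerate decisions, such as one that is dictated by a single agent.

\begin{assumption}\label{ass:corner}
For all $i\ne k$ there are $p\in\R^n$ and $s,s'\in\R$ such that $p$, $p+se_i$ and $p+s'e_k$ lie in one basin, and $p+se_i+s'e_k$ lies in another.
\end{assumption}

This holds as soon as, near one point, two basins are the two sides of a $C^1$ hypersurface whose normal has no zero entry. To see it, normalize the defining function to have gradient $a$ at that point. For small $t>0$, take $p$ at level $-3t/2$ within $O(t)$ of the point, and take $s=t/a_i$, $s'=t/a_k$.

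\begin{theorem}\label{thm:iff}
Under Assumption~\ref{ass:corner}, the system \eqref{eq:model} is privately maskable against $\Co$ if and only if C1, C2 and C3 hold. If they hold, regular masks with a finite horizon suffice. If one of them fails, there is a set $K\subset\Ba$ of at most four points for which no mask meets Definition~\ref{def:maskable} with $\delta<1/2$.
\end{theorem}

The negative statement covers all masks, monotone or not, vanishing or not.

\subsection{Application to collective decision making}

Consider the model
\begin{equation}\label{eq:tanh}
\dot x=-x+\kappa A\tanh(x),
\end{equation}
where $A\ge0$ is irreducible with zero diagonal, $\kappa>0$, and $\tanh$ acts componentwise. Example~1 of \cite{Altafini} masks this system in the regime where the spectral radius of $\kappa A$ is below one. We assume that it is above one. We use the following standard facts \cite{Fontan,Smith}. The trajectories are bounded. The flow is strongly monotone: distinct ordered states become strictly ordered in every component at all positive times. There is an exponentially stable equilibrium $x^+$ with positive entries, whose basin $\Ba_+$ contains every nonzero $x\ge0$. By symmetry, $-x^+$ has the basin $\Ba_-=-\Ba_+$. There may be further stable equilibria.

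\begin{corollary}\label{cor:tanh}
The system \eqref{eq:tanh} is privately maskable against $\Co$ if and only if C2 and C3 hold and, for each $C\in\Co$, the submatrix of $A$ with rows in $S_C\setminus C$ and columns in $\V\setminus S_C$ has full row rank. In particular, let $n\ge3$ and let the graph be undirected, without cycles of length three or four. Then \eqref{eq:tanh} is privately maskable against single agents if and only if the graph is 2-connected.
\end{corollary}

\begin{example}
The following three undirected graphs satisfy the non-covering assumption of \cite{Altafini}. A ring of five or more agents is privately maskable against single agents, whatever the weights. A ring of four is not, because the submatrix has two rows and one column. Two rings of five that share one agent satisfy C1 and C3, but are not privately maskable because C2 fails at the shared agent.
\end{example}

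The last result explains the role of $K$. An initial condition very close to a basin boundary gives itself away by the time that the network takes to decide.

\begin{proposition}\label{prop:compact}
Let a mask for \eqref{eq:tanh} satisfy part (a) of Theorem~\ref{thm:tip}. Then for every agent $j$,
\[
\sup\big\{\TV(P^{\{j\}}_{x_o},P^{\{j\}}_{x_o'}):\ x_o,x_o'\in\Ba_+,\ x_{o,j}=x_{o,j}'\big\}=1 .
\]
\end{proposition}

\section{Conclusions}

Multistability does not by itself prevent masking. Under C2 and C3, memoryless monotone masks can preserve every limit set while disclosing, on a compact subset of the basins, only the outcome and what any correct mask must disclose. Under Assumption~\ref{ass:corner}, the obstacles to full privacy are exactly the failures of C1, C2 and C3.

The construction proves existence. It uses a table of the basins on a grid, computed in advance from $f$, and its horizon and state excursions grow very fast with the length of the protocol. Efficient masks for specific models remain to be found. Two further questions are left open. The first is whether regular masks can preserve the limit set of all initial conditions; we prove this for monotone masks, and for regular masks only on $K$. The second is whether Theorem~\ref{thm:tip} holds with parameters independent of $x_o$, since the obstruction in Remark~\ref{rem:oblivious} concerns general maps $F$.

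\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

A \emph{broadcast protocol} is a finite sequence of bits $m_1,\dots,m_L$. The bit $m_l$ has a fixed sender. It is a function of the sender's input, the sender's private random bits, and the earlier bits sent by the sender's in-neighbors.

\begin{lemma}\label{lem:protocol}
Assume C2 and C3. Let each agent hold an input from a finite set, and let $(O_1,\dots,O_n)$ be a function of the inputs and of a finite uniformly random bit string. There is a broadcast protocol at the end of which each agent $i$ sends $O_i$, with the correct joint law, and which has the following property. For each $C\in\Co$, the random bits of $C$ and all bits sent by $S_C$ are jointly distributed as a fixed randomized function of the inputs of $C$ and of $O_{S_C}$.
\end{lemma}

\begin{proof}
Let each agent append a uniformly random string to its input, and use the sum modulo two of these strings as the random string. The strings of $C$ are independent of this sum, since $C\ne\V$. Apply the secure computation theorem, and then let each agent broadcast its output. It remains to replace the private channels.

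To pass one bit $m$ from $p$ to $q$, let the tail of each directed edge broadcast a fresh fair bit for that edge. Let $\lambda_v$ be the sum modulo two of the bits of all edges entering or leaving $v$. Agent $v$ knows $\lambda_v$, and $\sum_v\lambda_v=0$. Agent $p$ publishes $\lambda_p+m$, and each $v\ne p,q$ publishes $\lambda_v$. The published bits are relayed to everyone, using strong connectivity. Agent $q$ recovers $m$ by adding them to $\lambda_q$.

If $p$ or $q$ is in $C$, then $C$ knows $m$, and the exchange can be generated from $m$ and fresh randomness. Suppose that $p,q\notin C$. The edge bits that $C$ does not hear belong to the edges of $\mathcal G_C$. This graph is connected. Hence, given the other edge bits, $(\lambda_v)_{v\notin C}$ is uniform subject to its sum. After $\lambda_q$ is omitted, the remaining entries are independent fair bits. So what $C$ hears is independent of $m$.
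\end{proof}

We next execute a given broadcast protocol by masks. The input and the random bits of agent $i$ are taken to be functions of $\pi_i$. For each $l$, let $r_l\in\{0,\dots,M_l-1\}$ be the integer whose binary digits are the earlier bits sent by the in-neighbors of the sender of $m_l$. Here $M_l$ is a power of two, and $r_l=0$ if there are no such bits. The sender's key contains an independent \emph{pad} $R_l$, uniform on $\{0,\dots,\Lambda-1\}$. The keys may also contain \emph{durations} $\xi\in[\rho,2\rho]$, for a fixed $\rho>0$. The \emph{announcement} $\mathcal A_i$ of agent $i$ is the list of its durations and of the pairs $(m_l,\,r_l+R_l)$ for the bits that it sends.

Put $z=x-x_o$. A \emph{program} is a mask on a finite time interval, divided into slots of public lengths, that is piecewise constant in $t$ and is a bounded, smooth, nondecreasing function of $z_i$ with bounded derivative. A bounded vector function $v(\pi)$ is \emph{realizable} if for every $\mu>0$ there is a program such that, for all $\pi$ and every starting value of $z$ with $\|z\|_\infty\le\mu$:
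\begin{enumerate}
\item[R1:] the net change of $z$ is exactly $v(\pi)$;
\item[R2:] at each time $t$, the mask of agent $i$ is constant on $[z_i(t)-1,z_i(t)+1]$;
\item[R3:] the signal $y_i(\cdot)$ is a fixed function of $\mathcal A_i$, with values in a fixed finite set.
\end{enumerate}
A sum of realizable vectors is realizable: concatenate the programs, increasing $\mu$ for the later ones. Every constant vector is realizable. Indeed, $f$ maps a neighborhood of $x^*$ onto a neighborhood of $0$, so the vector equals $sf(\bar y)$ for some $s>0$ and $\bar y$, and the constant output $\bar y$ can be held for a time $s$.

A \emph{pulse} of agent $i$ is a vector $b=f(y^+)-f(y^-)$, together with points $y^\pm$ such that $y^+-y^-$ is a positive multiple of $e_i$.

\begin{lemma}\label{lem:compile}
(i) For every $l$, every pulse $b$ of the sender of $m_l$, and every $s\in\R$, the vector $s\,m_l\,b$ is realizable.

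(ii) Let $c$ be a bit of the protocol that is sent both by $i$ and by an in-neighbor of $i$. Let $b$ be a pulse of $i$ and $\xi$ one of its durations. Then $\xi\,c\,b$ is realizable, by programs that use $\xi$ only in one slot of length $3\rho$. If $c=1$, the output in that slot is $y^+$ up to time $\xi$ and $y^-$ afterwards.
\end{lemma}

\begin{proof}
(i) We use induction on $l$. Let $i$ be the sender and $r=r_l$. Every $k\in\Nb_i$ has a pulse with nonzero $i$-th component, because $f_i$ depends on $x_k$. By the induction hypothesis, there is a vector $v(\pi)$ with $v_i=r$, all of whose real multiples are realizable. If there are no earlier bits to read, take $v=0$.

\emph{Thresholds.} Let $\theta=\theta(\pi_i)$ be an integer, and suppose that $\beta=\mathbf 1[r\ge\theta]$ is a function of $\mathcal A_i$. We claim that $s\beta b$ is realizable. First let $s>0$. Given $\mu$, choose $\Gamma$ with
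\begin{equation}\label{eq:gain}
\Gamma/3>\mu+1+s\max\{\|f(y)\|_\infty:\ y\in[y^-,y^+]\}.
\end{equation}
Run the following four stages.
\begin{enumerate}
\item Realize $\Gamma v$.
\item For a time $s$, each $k\ne i$ outputs the constant $y_k^-$. Agent $i$ applies a smooth nondecreasing function of $z_i$ that equals $y_i^-$ for $z_i\le\Gamma(\theta-\frac23)$ and $y_i^+$ for $z_i\ge\Gamma(\theta-\frac13)$.
\item Realize $-\Gamma v$.
\item Realize the constant $-sf(y^-)$.
\end{enumerate}
In stages 3 and 4, use programs whose parameter $\mu$ exceeds the bound on $z$ at their start. By \eqref{eq:gain}, $|z_i-\Gamma r|<\Gamma/3-1$ throughout stage 2. Since $r$ and $\theta$ are integers, the output in that stage is $y^+$ if $\beta=1$ and $y^-$ if $\beta=0$, and R2 and R3 hold. Stage 2 adds $sf(y^-)+s\beta b$, so the total is $s\beta b$.

For $s<0$, write $s\beta b=|s|(1-\beta)b-|s|b$. As $1-\beta=\mathbf 1[-r\ge1-\theta]$, the same construction applies with $-v$ in place of $v$.

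\emph{General bits.} Write $m_l=g(r,\pi_i)$, with $g$ taking values in $\{0,1\}$. Both $r+g(r,\pi_i)+R_l$ and $r+R_l$ are nondecreasing functions of the integer $r$, with values in $\{0,\dots,M_l+\Lambda\}$. Moreover,
\[
m_l=\sum_{a=1}^{M_l+\Lambda}\Big(\mathbf 1[r+g(r,\pi_i)+R_l\ge a]-\mathbf 1[r+R_l\ge a]\Big).
\]
Each indicator has the form $\mathbf 1[r\ge\theta(\pi_i)]$ and is a function of $(m_l,r_l+R_l)$. The claim applies to each term, and (i) follows by summation.

(ii) By (i), there is a vector $v$ with $v_i=c$ whose real multiples are realizable. Use the four stages with $r=c$, $\theta=1$ and $s=3\rho$, but let agent $i$ change to the constant $y_i^-$ at time $\xi$ of stage 2.
\end{proof}

Now fix pulses $b_1,\dots,b_M$, each owned by one agent, such that those owned by $k$ span $\mathcal W_k$. Let $B=[b_1\,\cdots\,b_M]$. Every vector $f(y)=f(y)-f(x^*)$ lies in $\sum_k\mathcal W_k$, and these vectors fill a neighborhood of $0$. So $B$ has rank $n$. For a coalition $C$, let $J$ index the pulses owned outside $S_C$, and let $\bar J$ index the others. The submatrix $B_J$ has range $\Hi_C$. As before, $\Pi$ is the orthogonal projection onto $\Hi_C$.

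\begin{lemma}\label{lem:noise}
Let $\xi$ be uniform on $Q=[\rho,2\rho]^M$. For every $\delta>0$ there is $\nu>0$ such that every $C^1$ map $E:Q\to\R^n$ with $\|E\|\le\nu$ and $\|DE\|\le\nu$ satisfies
\[
\TV\big((\xi_{\bar J},\ \Pi B\xi+\Pi E(\xi)),\ (\xi_{\bar J},\ \Pi B\xi)\big)\le\delta .
\]
\end{lemma}

\begin{proof}
Define $\Psi(\xi)$ by adding $B_J^\dagger\Pi E(\xi)$ to the coordinates in $J$, where $B_J^\dagger$ is the pseudoinverse. The first random variable is the second one evaluated at $\Psi(\xi)$. For small $\nu$, the map $\Psi$ is injective on the convex set $Q$, moves points by $O(\nu)$, and has Jacobian determinant $1+O(\nu)$. The density of $\Psi(\xi)$ is therefore at most $(1+O(\nu))\rho^{-M}$, and vanishes outside an $O(\nu)$-neighborhood of $Q$. Hence $\TV(\Psi(\xi),\xi)=O(\nu)$.
\end{proof}

The last lemma is used for the converse. For $I\subset\V$, let $\partial I$ be the set of tails of the edges that join $I$ and $I^c$, in either direction.

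\begin{lemma}\label{lem:splice}
Let $p',p''$ lie in one basin, and let $q=(p'_I,p''_{I^c})$ lie in another. If a mask is correct on $\{p',p'',q\}$, then the laws of $y_{\partial I}$ under $x_o=p'$ and $x_o=p''$ are mutually singular.
\end{lemma}

\begin{proof}
Suppose that some run from $p'$ and some run from $p''$ produce the same signal $y_{\partial I}$. Take the keys and trajectories of $I$ from the first run, and those of $I^c$ from the second. Every agent receives the same signals as in its original run, so this is the solution of \eqref{eq:masked} from $q$. It converges to $x^\infty(p')=x^\infty(p'')\ne x^\infty(q)$, which contradicts correctness.

Thus the two sets of possible signals are disjoint. They are Borel images of standard Borel spaces, so Lusin's separation theorem \cite[Thm.~14.7]{Kechris} separates them by a Borel set.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:leak}}

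Let $t\to\infty$ in \eqref{eq:integral}. The limit of the integral is a function of the view, and it equals $(I-\Pi)(x^\infty(x_o)-x_o)$ for all keys. This value is different for $x_o$ and $x_o'$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

We obtain (b) with a fixed multiple of $\delta$, which suffices. Constants are chosen in the order in which they appear, and for all of the finitely many $C\in\Co$ at once. A pair $x_o,x_o'$ as in (b) is called \emph{adjacent}. Adjacent points agree on $C$. We write $S=S_C$.

\medskip\noindent\emph{Step 1: the function to be computed.}
Choose $\rho$ so that $\|B\xi\|\le\varepsilon/2$ on $Q$. Choose $\nu\le\varepsilon/2$ as in Lemma~\ref{lem:noise}. Let $\zeta$ be uniform on a cube $[0,\rho']^M$ so small that $\|B\zeta\|\le\nu/4$. Put
\[
G(x)=B^\dagger(F(x)-x),\qquad\text{so that}\qquad BG(x)=F(x)-x .
\]

Partition $\R^n$ into half-open cubes of side $\tau$. Call a cube \emph{active} if it meets $K$. The function $G$ is uniformly continuous on a compact neighborhood of $K$. So for small $\tau$ the active cubes lie in $U$, and for every $x_o$ in an active cube with lower corner $\hat x$,
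\begin{equation}\label{eq:grid}
\|B(G(\hat x)-G(x_o))\|+\tau\sqrt M\,\|B\|\le\nu/4,\qquad
\TV\big(\zeta+G(\hat x),\ \zeta+G(x_o)\big)\le\delta .
\end{equation}

For an adjacent pair, let $u$ be the vector supported on $J$ with $u_J=B_J^\dagger(x_o-x_o')$. Then $Bu=x_o-x_o'$ and
\begin{equation}\label{eq:shift}
G(x_o')-G(x_o)=B^\dagger Bu=u+u',\qquad u'\in\ker B .
\end{equation}
The vectors $u'$ are uniformly bounded. Let $Z$ be independent of $\zeta$ and uniform on a ball of $\ker B$, so large that $\TV(Z+u',Z)\le\delta$ for all of them. If $\ker B=\{0\}$, take $Z=0$.

If $x_o$ lies in an active cube, set $c=1$ and
\[
N=\big\lfloor (G(\hat x)+Z+\zeta)/\tau\big\rfloor\in\mathbb Z^M .
\]
Otherwise set $c=0$ and $N=0$. When $c=1$, it follows from $BZ=0$ and \eqref{eq:grid} that
\begin{equation}\label{eq:error}
E_0:=x_o+\tau BN-F(x_o)=B(\tau N-G(x_o))\qquad\text{satisfies}\qquad\|E_0\|\le\nu/2 .
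\end{equation}
By \eqref{eq:grid}, \eqref{eq:shift} and $u_{\bar J}=0$, the laws of $N_{\bar J}$ for an adjacent pair are within $3\delta$. For each active cube, the law of $N$ has finite support. Replace it by a law with dyadic probabilities, supported in the same set and within distance $\delta$. Then \eqref{eq:error} still holds surely, and the laws of $N_{\bar J}$ for an adjacent pair are within $5\delta$.

\medskip\noindent\emph{Step 2: the mask.}
The input of agent $i$ is the grid interval containing $x_{o,i}$ if this interval meets the $i$-th projection of $K$, and a special symbol otherwise. These finite inputs determine $c$ and the law of $N$. Apply Lemma~\ref{lem:protocol}, with $O_i$ consisting of $c$ and of the entries $N_a$ for the pulses owned by $i$. Each $N_a$ is written in binary after adding a public constant.

Choose the range of the pads so that $\sum_l M_l/\Lambda\le\delta$. Give the owner of $b_a$ an independent duration $\xi_a$, uniform on $[\rho,2\rho]$. By Lemma~\ref{lem:compile},
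\[
\tau BN+c\,B\xi
\]
is realizable. Run a program for it from $z=0$, preceded and followed by a slot of length one with output $x^*$. Let $T$ be the total length, and put $h_i=x_i$ for $t\ge T$. If $c=0$, then $x(T)=x_o$. If $c=1$, then
\begin{equation}\label{eq:final}
x(T)=F(x_o)+B\xi+E_0 .
\end{equation}
This proves (a).

\medskip\noindent\emph{Step 3: privacy.}
Let $D$ consist of $\pi_C$ and the announcements of $S$, with all durations omitted. For a bit sent by a member of $C$, the number $r_l+R_l$ is determined by the keys of $C$ and the bits sent by $S$. For a bit sent by a member of $S\setminus C$, the pad $R_l$ appears nowhere else in $D$ and is independent of the protocol. Replacing $r_l+R_l$ by $R_l$ therefore changes the law of $D$ by at most $M_l/\Lambda$. Together with Lemma~\ref{lem:protocol} and Step 1, this shows that the laws of $D$ for an adjacent pair are within $7\delta$.

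By R3, the signal $y_S$ on $[0,T)$ is a function of $(D,\xi_{\bar J})$. After time $T$ it is a function of $x(T)$. By \eqref{eq:integral}, the view is thus a fixed function of
\[
(I-\Pi)x_o\qquad\text{and}\qquad(D,\ \xi_{\bar J},\ \Pi x(T)).
\]
The first term is the same for an adjacent pair. In the second, condition on all randomness other than $\xi$, and apply Lemma~\ref{lem:noise} to \eqref{eq:final} with the constant map $E=E_0$. The second term is then within $\delta$ of
\[
(D,\ \xi_{\bar J},\ \Pi F(x_o)+\Pi B\xi),
\]
where $\xi$ is independent of $D$. Since $F(x_o)=F(x_o')$, the two views are within $9\delta$. This proves (b).

\medskip\noindent\emph{Step 4: a regular mask.}
From now on $x_o\in K$. Let $H_i(t,z_i)$ be the program of Step 2, extended by $x_i^*$ outside $[0,T)$. Let $y^0$ and $z^0$ be its output and register, defined for all real $t$ by this extension. Take $0<\gamma<\min(1,\rho)/2$. Let $\phi$ be a smooth probability density supported in $[-\gamma,\gamma]$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $t\le T$ and to $1$ for $t\ge T+\gamma$. Define
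\begin{equation}\label{eq:regular}
h_i=(1-\chi(t))\big[(\phi*H_i)(t,z_i)+w_i(t)+\eta\tanh z_i\big]+\chi(t)\,x_i ,
\end{equation}
where the convolution is in time and $0\le\eta\le\gamma$. The signal $w_i$ is a new part of the key. It is \emph{admissible}, meaning that it is $C^1$ on $[0,T+\gamma]$, with $w_i(0)=0$ and $|\dot w_i|\le\gamma$. For $\eta>0$ the mask \eqref{eq:regular} is regular, and its horizon is $T+\gamma$.

The following estimates, as $\gamma\to0$, are uniform in $x_o\in K$ and in all keys. The signal $y^0$ is bounded and has a bounded number of jumps, so $\|\phi*y^0-y^0\|_{L^1}=O(\gamma)$. Also $z^0$ is Lipschitz. As long as $\|z-z^0\|_\infty\le1/2$ and $t\le T$, property R2 gives, for small $\gamma$,
\begin{equation}\label{eq:smoothy}
y=\phi*y^0+w+\eta\tanh z .
\end{equation}
Integrating $f(y)-f(y^0)$ then gives $\|z-z^0\|_\infty=O(\gamma)$. So \eqref{eq:smoothy} holds on all of $[0,T]$. On $[T,T+\gamma]$ the state moves by $O(\gamma)$. Hence $\|x(T+\gamma)-F(x_o)\|\le\varepsilon$ for small $\gamma$.

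Consider first $\eta=0$. Then \eqref{eq:final} holds with $E_0$ replaced by
\[
E(\xi)=E_0+\int_0^T\big[f(\phi*y^0+w)-f(y^0)\big]\,dt ,
\]
and $\|E\|\le\nu/2+O(\gamma)$. By Lemma~\ref{lem:compile}(ii), $\xi_a$ affects $y^0$ only through one instant $t_a$ at which $y^0$ jumps from $y^+$ to $y^-$, the endpoints of the pulse $b_a$. No other jump occurs within $2\gamma$ of $t_a$. Therefore
\[
\frac{\partial E}{\partial\xi_a}=\int Df(\phi*y^0+w)\,(y^+-y^-)\,\phi(t-t_a)\,dt-b_a .
\]
For $w=0$ the integral equals $f(y^+)-f(y^-)=b_a$. By uniform continuity of $Df$ on compact sets, $DE\to0$ uniformly as $\gamma\to0$. Fix $\gamma$ so small that $\|E\|,\|DE\|\le\nu$ and the preceding estimates hold.

For $\eta=0$, the signal $y_S$ on $[0,T]$ is a function of $(D,\xi_{\bar J},w)$. After time $T$ it is a function of $(x(T),w)$. Step 3 thus applies with $w$ adjoined to $D$. It gives the bound $9\delta$ for any random admissible $w$ that is independent of the other keys.

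\medskip\noindent\emph{Step 5: positive slope.}
Let $W_1,\dots,W_n$ be independent Brownian motions. Put $w_i(t)=\sigma\int_0^tW_i$ if $|\sigma W_i|\le\gamma$ on $[0,T+\gamma]$, and $w_i=0$ otherwise. Let $t^*$ be the first time at which $\|\sigma W\|_\infty=\gamma/2$. Choose $\sigma>0$ so that $\mathbb P(t^*\le T+\gamma)\le\delta$.

Fix $x_o\in K$ and the other keys. For the system with $\eta=0$ and an admissible $w$, set $\vartheta=\tanh z$. This function depends causally on $w$ and is $C^2$. It satisfies $\vartheta(0)=\dot\vartheta(0)=0$, because $y(0)=x^*$. Moreover $\|\ddot\vartheta\|\le L_0$ on $[0,T+\gamma]$, with $L_0$ independent of $w$, $x_o$ and the keys, because $y$ and $\dot y$ are uniformly bounded. By \eqref{eq:regular}, the system with slope $\eta$ and signal $w-\eta\vartheta$ has the same solution as the system with slope $0$ and signal $w$.

Compute $\vartheta$ up to time $t^*$ from the signal $\sigma\int W$, and define on $[0,T+\gamma]$
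\[
\widetilde W(t)=W(t)-\frac\eta\sigma\int_0^{\min(t,t^*)}\ddot\vartheta(s)\,ds .
\]
The drift is adapted and bounded. By Girsanov's theorem \cite[\S3.5]{KaratzasShreve} and Pinsker's inequality, the law of $\widetilde W$ is within $\eta L_0\sqrt{T+\gamma}/(2\sigma)$ of Wiener measure. Choose $\eta\in(0,\gamma]$ so that this is at most $\delta$, and so that $\eta L_0(T+\gamma)\le\gamma/2$.

On the event $t^*>T+\gamma$, the key signal generated from $\widetilde W$ is $w-\eta\vartheta$. Used with slope $\eta$, it produces the same outputs as $w$ does with slope $0$. Finally, $\vartheta_C=\tanh\int f_C(y)$ is a function of $y_S$. So the view with slope $\eta$ is within $2\delta$ of a fixed function of the view with slope $0$. For an adjacent pair, the views under the regular mask are therefore within $13\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:tip}}

Basins are open and disjoint, so finitely many of them cover $K$. Let $U$ be their union and $F=x^\infty$. Choose $\varepsilon$ so that the closed $\varepsilon$-ball around each of these equilibria lies in its basin, and apply Theorem~\ref{thm:univ}. At the horizon, the state is either $x_o$ or a point in the basin of $x_o$. From then on it follows \eqref{eq:model}. This gives (a), and also the correctness of the regular mask on $K$. Part (b) follows from Theorem~\ref{thm:univ}(b) and Proposition~\ref{prop:leak}. \qed

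\subsection{Proof of Theorem~\ref{thm:iff}}

If C1 holds, two initial conditions that agree on $C$ differ by an element of $\Hi_C$. Sufficiency thus follows from Theorem~\ref{thm:tip}.

Suppose that C1 fails for $C$. Take a small $v$ with $v_C=0$ and $v\notin\Hi_C$, and apply Proposition~\ref{prop:leak} to $K=\{x^*,x^*+v\}$.

In the other two cases we specify agents $i\ne k$, take $p,s,s'$ from Assumption~\ref{ass:corner}, and put
\[
p'=p+se_i,\qquad p''=p+s'e_k,\qquad q=p+se_i+s'e_k,\qquad K=\{p,p',p'',q\}.
\]
If $i\in I$ and $k\notin I$, then $q=(p'_I,p''_{I^c})$, so Lemma~\ref{lem:splice} applies to any mask that is correct on $K$.

Suppose that $\mathcal G_C$ is disconnected. Let $I$ be one component, and take $i\in I$ and $k\notin I\cup C$. An edge between $I$ and $I^c$ has its tail in $S_C$, since otherwise it would be an edge of $\mathcal G_C$. Hence $\partial I\subset S_C$. The points $p'$ and $p''$ lie in the same basin and agree on $C$, but Lemma~\ref{lem:splice} gives $\TV(P^C_{p'},P^C_{p''})=1$.

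Suppose that $C\cup C'=\V$. Take $I=C$, $i\notin C'$ and $k\notin C$. Then $i\in I$. Every edge between $I$ and $I^c$ has an endpoint in each coalition, so $\partial I\subset S_C\cap S_{C'}$. The points $p,p'$ agree on $C'$, and the points $p,p''$ agree on $C$. Privacy would put the laws of $y_{\partial I}$ under $p'$ and $p''$ within $2\delta<1$ of each other. This contradicts Lemma~\ref{lem:splice}. \qed

\subsection{Proof of Corollary~\ref{cor:tanh}}

The points $-e_i$, $-e_k$ and $-e_i-e_k$ lie in the open set $\Ba_-$. For a small positive vector $q$, which lies in $\Ba_+$, Assumption~\ref{ass:corner} therefore holds with $p=q-e_i-e_k$ and $s=s'=1$. Since $\tanh$ is not affine, $\mathcal W_k=\operatorname{span}\{e_k,Ae_k\}$. So C1 is the stated rank condition, and Theorem~\ref{thm:iff} gives the first claim.

In a graph without triangles, every edge that avoids $j$ has an endpoint outside $S_{\{j\}}$. Hence $\mathcal G_{\{j\}}$ is the graph with $j$ removed, and C2 is 2-connectivity. If the graph is 2-connected, each neighbor of $j$ has a further neighbor, which lies outside $S_{\{j\}}$. In the absence of 4-cycles, that node is adjacent to no other neighbor of $j$. The submatrix thus contains a nonsingular diagonal submatrix that uses all of its rows. \qed

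\subsection{Proof of Proposition~\ref{prop:compact}}

Fix $i\ne j$ and $k\ne i$. For all small $u>0$ we have $ue_i+e_k\in\Ba_+$ and $ue_i-e_k\in\Ba_-$. So there is a point $p=p(u)$ on the boundary of $\Ba_+$ with $p_i=u$.

Any point above a point of $\Ba_+$ eventually has a positive trajectory, and so lies in $\Ba_+$. By strong monotonicity, $p+se_i$ is carried at time one strictly above a point of the closure of $\Ba_+$. Thus $p+se_i\in\Ba_+$ for all $s>0$.

Let $\Omega$ be the limit set of $p$ under \eqref{eq:tanh}. It is compact and invariant. Comparison with a large positive initial condition shows that $\Omega\le x^+$. Also $x^+\notin\Omega$, because $p\notin\Ba_+$. By invariance and strong monotonicity, there is $a>0$ such that $x_j\le x_j^+-2a$ on $\Omega$.

We now choose $u$. Equip the functions of $(t,x_i)$ with the seminorms $\int_0^R\sup_{|x_i|\le R}|h(t,x_i)|\,dt$, $R\in\mathbb N$. Equip random functions with convergence in probability. The random mask of agent $i$ with $x_{o,i}=u$ is then a point $\mathfrak h(u)$ of a separable metrizable space. For all but countably many $u$, there are $u_m>u$ with $u_m\to u$ and $\mathfrak h(u_m)\to\mathfrak h(u)$. Indeed, for an exceptional $u$ there are a set $O$ in a countable base and a rational $u'>u$ such that $u$ is the largest point below $u'$ with $\mathfrak h(u)\in O$, and the pair $(O,u')$ determines $u$. Fix a nonexceptional $u$, and pass to a subsequence along which the masks converge almost surely.

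Let $\delta>0$. For all keys, the masked trajectory from $p$ has the nonempty compact limit set $\Omega$, and hence approaches it. The masked trajectory from $p+e_i$ converges to $x^+$. So there is a time $t$ at which the event $\{x_j(t)<x_j^+-a\}$ has probability above $1-\delta$ from $p$, and below $\delta$ from $p+e_i$.

The field $f$ is globally Lipschitz and the masks at $p$ are locally Lipschitz. By Gr\"onwall's inequality, the state at time $t$ from $p+(u_m-u)e_i$ converges almost surely to the state from $p$. For large $m$, the event therefore has probability above $1-\delta$ from $p+(u_m-u)e_i$. This point and $p+e_i$ lie in $\Ba_+$ and agree at $j$, and the event is determined by the view of $j$. Their views are at distance at least $1-2\delta$. \qed

\end{document}
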